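\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\uF}{\overline F}
\newcommand{\lF}{\underline F}
\newcommand{\lmu}{\underline\mu}
\newcommand{\bmu}{\overline\mu}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Limit Laws of the Maximum Estimator\\ under Sublinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
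\maketitle

\begin{abstract}
Jin and Peng observed that the maximum and the minimum of an i.i.d.\ maximally distributed sample have the distribution of a single observation. We ask which other sublinear distributions are reproduced by the sample maximum, and which can be its limit. With no moment or tail assumption, we prove that there are exactly four types: Gumbel, Fr\'echet, Weibull, and a fourth type with no classical counterpart. The maximal distributions on compact sets are the only laws that are limits of both maxima and minima. We also give necessary and sufficient conditions for attraction.\\

{\bf Keywords:} sublinear expectation, maximal distribution, maximum estimator, extremal types theorem.
\end{abstract}

\section{Introduction}

In Peng's theory of sublinear expectations \cite{Peng}, the sample maximum $X_n^*=\max\{X_1,\dots,X_n\}$ is a basic statistic. Jin and Peng \cite{JP} proved that it is the largest unbiased estimator of the upper mean of a maximal distribution $M_{[\lmu,\bmu]}$, and they estimated general distributions by maxima of group averages. See Fang et al.\ \cite{FPSS} for error bounds, Li et al.\ \cite{LLL} for a likelihood interpretation, and Peng et al.\ \cite{PYY} for an application to value-at-risk. These works do not identify the possible limit laws of $X_n^*$ as $n\to\infty$.

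Under a linear expectation, the theorem of Fisher, Tippett and Gnedenko \cite{FT,Gn} allows three types of limit for $(X_n^*-b_n)/a_n$. A proposition in \cite{JP} shows that something more happens under a sublinear expectation. For a maximally distributed sample,
\begin{equation}\label{JP}
\max\{X_1,\dots,X_n\}\eqd\min\{X_1,\dots,X_n\}\eqd X_1 ,
\end{equation}
which is impossible for a nonconstant classical variable. This raises two questions. What is the full list of limit laws of the maximum? Does (\ref{JP}) single out the maximal distributions?

Worst-case tail probabilities, as studied in distributionally robust extreme value analysis \cite{BHM}, do not answer these questions, because they do not determine a sublinear distribution. Indeed $\E[\varphi(X_n^*)]$ is the value of a control problem, in which the law of each observation is chosen after seeing the current record. The usual route through a limiting generator is also unavailable in general, since for a maximal distribution the limiting semigroup is discontinuous at time zero.

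We answer both questions. The classical limit laws are the \emph{fixed points} of three renormalization flows on distribution functions. We prove that the sublinear limit laws are exactly those generated by the \emph{compact invariant sets} of four flows (Theorem \ref{main}). The fourth flow is $G\mapsto G^t$, whose fixed points are all degenerate. We then prove a converse of (\ref{JP}), even with arbitrary normalizations (Proposition \ref{converse}). The main tool is an estimate valid for every population: if the law may be revised only $k$ times instead of $n$ times, the value changes by $O(k^{-1/6})$, uniformly in $n\ge k^2$ (Lemma \ref{block}).

Section 2 fixes the notation and recalls the known results that we use. The classification is proved in Section 3. Section 4 determines which populations are attracted to a given limit.

\section{Preliminary}

\subsection{Sublinear expectations and distributions}

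A sublinear expectation $\E$ is a monotone, constant preserving, subadditive and positively homogeneous functional \cite{Peng}. We apply it only to bounded functions of random variables, so no moments are required.

Let $\Rb=[-\infty,\infty]$, with the metric $|\arctan x-\arctan y|$, and let $C=C(\Rb)$, with the supremum norm. Let $\cD$ be the compact metrizable space of probability laws on $\Rb$ under weak convergence. We identify a law with its distribution function $F$, and write $F\{y\}$ for its mass at $y$. A law is \emph{proper} if it is carried by $\R$. For $t>0$ the pointwise power $F^t$ belongs to $\cD$ and depends continuously on $(F,t)$. Nonempty compact subsets of $\cD$ are given the Hausdorff topology, in which they form a compact metrizable space.

As usual, distributions of real random variables are taken to be tight. By the Hahn--Banach and Riesz theorems,
\[
\F_X[\varphi]:=\E[\varphi(X)]=\max_{F\in\cP_X}\int\varphi\,dF,\qquad\varphi\in C,
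\]
where $\cP_X$ is the set of all $F\in\cD$ with $\int\varphi\,dF\le\F_X[\varphi]$ for every $\varphi\in C$. It is a compact convex set of proper laws. By compactness,
\[
\uF_X(x)=\max_{F\in\cP_X}F(x),\qquad \lF_X(x)=\inf_{F\in\cP_X}F(x)
\]
are proper distribution functions. We call $X$ \emph{degenerate} if $\cP_X=\{\delta_c\}$ for some $c$. This is equivalent to degeneracy of the classical law $(\uF_X+\lF_X)/2$.

We write $Y_n\to Z$ \emph{in law} if $\E[\varphi(Y_n)]\to\E[\varphi(Z)]$ for all $\varphi\in C$. Since $Z$ is tight, bounded Lipschitz test functions give the same notion. Placing the indicator of a half-line between continuous functions shows that then $\uF_{Y_n}\to\uF_Z$ and $\lF_{Y_n}\to\lF_Z$ weakly.

\subsection{Independence and sample maxima}

A sequence is \emph{i.i.d.} with population $X$ if every $X_i$ has the distribution of $X$ and
\[
\E[\varphi(X_1,\dots,X_{i+1})]=\E\big[\E[\varphi(x,X_{i+1})]_{x=(X_1,\dots,X_i)}\big]
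\]
for all $i$ and all bounded Lipschitz $\varphi$. For a nonempty set $\cG\subset\cD$ and $t>0$, put
\[
S_t^{\cG}\varphi(x)=\sup_{G\in\cG}\int\varphi(x\vee y)\,dG^t(y).
\]
These operators are monotone, sublinear and constant preserving, hence contractions. They preserve the modulus of continuity of $\varphi$. They also preserve the class of step functions belonging to a given finite partition of $\Rb$ into intervals. They commute with the maps $\varphi\mapsto\varphi(x\vee\cdot)$, and
\begin{gather}
S_{s+t}\le S_sS_t,\label{sub}\\
S_t\one_{[-\infty,z]}=\sup_{G\in\cG}G(z)^t\,\one_{[-\infty,z]},\qquad
-S_t(-\one_{[-\infty,z]})=\inf_{G\in\cG}G(z)^t\,\one_{[-\infty,z]}.\label{half}
\end{gather}
Write $T_X=S_1^{\cP_X}$, so that $T_X\varphi(x)=\E[\varphi(x\vee X)]$. Independence and (\ref{half}) give
\begin{equation}\label{iid}
T_{X_n^*}=T_X^n,\qquad \uF_{X_n^*}=\uF_X^{\,n},\qquad \lF_{X_n^*}=\lF_X^{\,n}.
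\end{equation}

We shall use two continuity facts, for $\varphi\in C$. If $\cG_n\to\cG$, then $S_t^{\cG_n}\varphi\to S_t^{\cG}\varphi$ uniformly, because the integral above is continuous in $(x,G)$ on a compact space. If $Y_n\to Z$ in law, then $T_{Y_n}\varphi\to T_Z\varphi$ uniformly, by equicontinuity. Both facts extend to fixed powers of the operators.

The next definition is an instance of Nisio's semigroup envelope \cite{Nisio}; see also \cite{DKN,NR}.

\begin{definition}
For $\varphi\in C$, let
\[
U_t^{\cG}\varphi=\sup_{k\ge1}\,(S^{\cG}_{t/k})^k\varphi,\qquad \F_{\cG}[\varphi]=U_1^{\cG}\varphi(-\infty).
\]
We call $\F_{\cG}$ the distribution \textbf{generated} by $\cG$.
\end{definition}

Thus $\F_{\cG}$ describes an extremal process at time one, when its governing law can be switched within $\cG$ as the process runs. By (\ref{sub}), $S_{t/k}^k\varphi$ increases when $k$ is replaced by a multiple. By equicontinuity, $U_t\varphi$ is therefore the uniform limit along $k=l!$, $l\to\infty$. It follows that
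\begin{equation}\label{U}
(U_1^{\cG})^n=U_n^{\cG},\qquad U_t^{\cG}=U_1^{\{G^t:\,G\in\cG\}},\qquad U_1^{\cG}\varphi(x)=\F_{\cG}[\varphi(x\vee\cdot)].
\end{equation}
If $\cG$ is a compact set of proper laws, then (\ref{half}) shows that $\F_{\cG}$ is a tight sublinear distribution. Its upper and lower distribution functions are $\sup_{\cG}G$ and $\inf_{\cG}G$.

\subsection{Maximal distributions and classical extremal types}

For a nonempty compact set $K\subset\R$, the \emph{maximal distribution} $M_K$ is the functional $\varphi\mapsto\max_K\varphi$. We do not require $K$ to be an interval. Clearly $M_K$ is generated by $\{\delta_y:y\in K\}$.

Throughout, an \emph{affine map} is a map $x\mapsto ax+b$ with $a>0$. We use the following classical results; see \cite[Propositions 0.2 and 0.3]{Res}.

\begin{theorem}\label{classical}
Let $H,H'$ be proper nondegenerate distribution functions.

\textup{(a)} Suppose that $L_n\circ A_n\to H$ and $L_n\circ A_n'\to H'$ weakly, for distribution functions $L_n$ and affine maps $A_n,A_n'$. Then $A_n^{-1}\circ A_n'$ converges to the unique affine map $g$ with $H\circ g=H'$.

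\textup{(b)} Suppose that for each $n$ there is an affine map $g_n$ with $H^n\circ g_n=H$. Then, after an affine change of variable, $H(x)$ is $\exp(-e^{-x})$, or $\exp(-x^{-\alpha})$ on $x>0$, or $\exp(-|x|^{\alpha})$ on $x<0$, with $\alpha>0$.
\end{theorem}

\section{Main result}

Consider the following groups $(g_t)_{t>0}$ of affine maps, where $\alpha>0$:
\[
\begin{array}{llcll}
\text{I (Gumbel):}& g_t(x)=x+\log t, &\ & \text{II (Fr\'echet):}& g_t(x)=t^{1/\alpha}x,\\[2pt]
\text{III (Weibull):}& g_t(x)=t^{-1/\alpha}x, && \text{IV:}& g_t(x)=x.
\end{array}
\]
Each defines a flow $R_tG=G^t\circ g_t$ on $\cD$, with $R_sR_t=R_{st}$.

\begin{definition}
An \textbf{invariant set} of type I, II, III or IV is a nonempty compact set $\cG$ of proper laws such that $R_t\cG=\cG$ for all $t>0$, for the corresponding flow.

A random variable $Z$ is \textbf{max-stable} if, for every $n$, the maximum $Z_n^*$ of $n$ i.i.d.\ copies is distributed as an affine image of $Z$. It is \textbf{min-stable} if $-Z$ is max-stable.
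\end{definition}

We begin with the uniform estimate. Its exponent is not claimed to be optimal. In Step 3 we average supersolutions of a convex equation, a device familiar from Krylov's work on Bellman equations \cite{Kry}.

\begin{lemma}\label{block}
Let $\cP\subset\cD$ be nonempty and convex, and write $S_t=S_t^{\cP}$. If $\varphi\in C$ has total variation at most $1$, then for all positive integers $k$ and $n\ge k^2$,
\[
\|S_1^n\varphi-S_{n/k}^k\varphi\|\le 28\,k^{-1/6}.
\]
\end{lemma}

\begin{proof}
We may assume that $0\le\varphi\le1$ and $m:=\fl{k^{1/6}}\ge2$.

\emph{Step 1: finitely many states.} Divide $\Rb$ into at most $m$ intervals on each of which $\varphi$ oscillates by at most $1/m$. Replace $\varphi$ by a step function on these intervals, changing each of the two terms by at most $1/m$. We now regard the intervals as ordered states, numbered consecutively and ending with $m$.

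Let $x_0$ be the least state for which some $F_0\in\cP$ satisfies $1-F_0(x_0)\le m/n$. By minimality and (\ref{half}), both $S_1^n$ and $S_{n/k}^k$ map $\one_{\{y<x_0\}}$ to a function bounded by $(1-m/n)^n\le e^{-m}\le1/(2m)$. So replacing $\varphi$ by $\varphi(x_0\vee\cdot)$ changes each term by at most $1/(2m)$, and we can then merge the lower states into $x_0$. At a total cost of $3/m$, we have arranged that
\[
1-F_0(x)\le m/n\quad\text{for every state }x .
\]

\emph{Step 2: elementary inequalities and the lower bound.} Let $0\le\psi\le1$, $t\ge1$, $0<\theta\le1$ and $F\in\cP$. We claim that
\begin{gather}
S_t\psi\ge\psi-tm/n,\label{a}\\
t\sum_{y>x}(\psi(y)-\psi(x))F\{y\}\le S_t\psi(x)-\psi(x)+\tfrac12t^2(1-F(x))^2,\label{b}\\
S_{\theta t}^k\psi\ge S_t^k\psi-m(1-\theta).\label{c}
\end{gather}
The function $z^t$ is $t$-Lipschitz on $[0,1]$, so $F^t\{y\}\le tF\{y\}$. Taking $F=F_0$ gives (\ref{a}). With $\Lambda=t(1-F(x))$, the sum of the nonnegative numbers $tF\{y\}-F^t\{y\}$ over $y>x$ is
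\[
\Lambda-1+F(x)^t\le\Lambda-1+e^{-\Lambda}\le\Lambda^2/2 .
\]
This gives (\ref{b}). On $(0,1]$ the function $z^\theta$ is at least $z$ and has derivative at least $\theta$. Hence $F^{\theta t}(x)\ge F^t(x)$ and $F^{\theta t}\{y\}\ge\theta F^t\{y\}$. The function $h(x)=\theta^{m-x}$ satisfies $\theta h(y)\ge h(x)$ for $y>x$, so $S_{\theta t}(h\psi)\ge hS_t\psi$. Iterating,
\[
S_{\theta t}^k\psi\ge S^k_{\theta t}(h\psi)\ge hS_t^k\psi\ge\theta^mS_t^k\psi,
\]
which gives (\ref{c}).

Put $q=\fl{n/k}$. Applying (\ref{a}), (\ref{sub}) and (\ref{c}) in turn,
\begin{equation}\label{lower}
S_1^n\varphi\ge S_1^{qk}\varphi-\frac{km}n\ge S_q^k\varphi-\frac{km}n\ge S_{n/k}^k\varphi-\frac{2km}n\ge S_{n/k}^k\varphi-\frac1m .
\end{equation}

\emph{Step 3: a supersolution.} Set
\[
r=m^4,\qquad\rho=m^{-2},\qquad j=\frac n{k-r},\qquad\kappa=\frac{jm}n .
\]
Since $k\ge m^6$, we have $j\ge1$ and $\kappa\le2m^{-5}\le\rho^2$. For integers $i\ge0$ let
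\[
v_i=S_j^i\varphi,\qquad w_i=(v_i+\dots+v_{i+r-1})/r ,
\]
and define $w_s$ for real $s\ge0$ by linear interpolation. Then $0\le w_s\le1$ and $\|w_{i+1}-w_i\|\le\rho^2$. Sublinearity gives $S_jw_i\le w_{i+1}$.

Fix a state $x$, and write $\Delta_i=w_{i+1}(x)-w_i(x)$ and
\[
\Lambda(F)=j(1-F(x)),\qquad D_s(F)=j\sum_{y>x}(w_s(y)-w_s(x))F\{y\}.
\]
These are affine in $F$, and $|D_s|\le\Lambda$. By (\ref{b}),
\begin{equation}\label{quad}
D_i(F)\le\Delta_i+\Lambda(F)^2/2,\qquad F\in\cP .
\end{equation}
Convexity of $\cP$ allows us to make the error linear in $\Lambda$:
\begin{equation}\label{lin}
D_i(F)\le\Delta_i+5\rho\Lambda(F),\qquad F\in\cP .
\end{equation}
If $\Lambda(F)\le\rho$, this follows from (\ref{quad}). Otherwise put $\theta=\rho/\Lambda(F)$ and $\tilde F=\theta F+(1-\theta)F_0\in\cP$. Since $\Lambda(F_0)\le\kappa\le\rho^2$, we have $\Lambda(\tilde F)\le2\rho$, and (\ref{quad}) yields
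\[
\theta D_i(F)-\rho^2\le D_i(\tilde F)\le3\rho^2 .
\]
Thus $D_i(F)\le4\rho\Lambda(F)$. As $\rho\Lambda(F)>\rho^2\ge-\Delta_i$, we obtain (\ref{lin}).

If $|s-i|\le1$, then $D_s\le D_i+2\rho^2\Lambda\le\Delta_i+6\rho\Lambda$. Define
\[
W_s(y)=w_s(y)+6\rho(m-y).
\]
Every upward jump lowers the second term by at least $6\rho$. Therefore
\begin{align*}
j\big(S_1W_s(x)-W_s(x)\big)&\le\sup_{F\in\cP}\big(D_s(F)-6\rho\Lambda(F)\big)\\
&\le\min_{|i-s|\le1}\Delta_i\le j\big(W_{s+1/j}(x)-W_s(x)\big).
\end{align*}
The last inequality holds because its right side is an average of $\Delta_{\fl s}$ and $\Delta_{\fl s+1}$. We have shown that $S_1W_s\le W_{s+1/j}$, and hence $S_1^nW_0\le W_{k-r}$.

\emph{Step 4: the upper bound.} By (\ref{a}), $v_{i+1}\ge v_i-\kappa$. So $\varphi\le W_0+r\kappa$ and $w_{k-r}\le v_k+r\kappa$. By (\ref{c}) with $\theta=1-r/k$, we have $v_k\le S_{n/k}^k\varphi+mr/k$. Together,
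\[
S_1^n\varphi\le S_{n/k}^k\varphi+6\rho m+2r\kappa+\frac{mr}k\le S_{n/k}^k\varphi+\frac{11}m .
\]
With (\ref{lower}) and Step 1, the total error is at most $14/m\le28k^{-1/6}$.
\end{proof}

The lemma reduces limits of sublinear maxima to limits of sets of classical laws, for an arbitrary row-wise i.i.d.\ array.

\begin{proposition}\label{array}
Let $\cP_n\subset\cD$ be nonempty, compact and convex, and let $N_n\to\infty$ be integers. If $\cG_n=\{F^{N_n}:F\in\cP_n\}$ converges to $\cG$, then for all $t>0$ and $\varphi\in C$,
\[
(S_1^{\cP_n})^{\fl{tN_n}}\varphi\to U_t^{\cG}\varphi\quad\text{uniformly}.
\]
\end{proposition}

\begin{proof}
The sets $\{F^{\fl{tN_n}}:F\in\cP_n\}$ converge to $\{G^t:G\in\cG\}$, so by (\ref{U}) we may take $t=1$. By density and homogeneity we may assume that $\varphi$ has total variation at most $1$. Since $S^{\cP_n}_{N_n/k}=S^{\cG_n}_{1/k}$, Lemma \ref{block} gives, for fixed $k$,
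\[
\limsup_{n\to\infty}\big\|(S_1^{\cP_n})^{N_n}\varphi-(S^{\cG}_{1/k})^k\varphi\big\|\le28k^{-1/6}.
\]
Now let $k=l!\to\infty$.
\end{proof}

We can now prove the extremal types theorem.

\begin{theorem}\label{main}
For a nondegenerate random variable $Z$, the following are equivalent.

\textup{(i)} There are an i.i.d.\ sequence $(X_i)$ and affine maps $A_n$ such that $A_n^{-1}(X_n^*)\to Z$ in law.

\textup{(ii)} $Z$ is max-stable.

\textup{(iii)} After an affine change of variable, $\F_Z=\F_{\cG}$ for an invariant set $\cG$ of type I, II, III or IV.

\noindent In \textup{(iii)}, the group $(g_t)$ is determined by $Z$, and $Z_n^*\eqd g_n(Z)$. The type is IV if and only if $\uF_Z$ and $\lF_Z$ are both degenerate.
\end{theorem}

\begin{proof}
Put $H_t=(\uF_Z^{\,t}+\lF_Z^{\,t})/2$. This is a proper nondegenerate distribution function.

Assume (iii). Invariance says that $\{G^t:G\in\cG\}$ is the set of images under $g_t$ of the laws in $\cG$. By (\ref{U}),
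\begin{equation}\label{scale}
U_t^{\cG}\varphi(-\infty)=\E[\varphi(g_t(Z))],\qquad t>0 .
\end{equation}
Also $T_Z^n=(U_1^{\cG})^n=U_n^{\cG}$. Hence $Z_n^*\eqd g_n(Z)$, which proves (ii). The envelopes $\uF_Z$ and $\lF_Z$ of $\cG$ are fixed by $R_t$. So $H_t\circ g_t=H_1$, and this determines $g_t$. For type IV, these fixed points must be degenerate.

To see that (ii) implies (i), take the population to be $Z$.

Assume (i), and write $X$ for the population and $Y_n=A_n^{-1}(X_n^*)$. We first find the group. Fix $t>0$ and let $L_n=(\uF_X^{\,\fl{nt}}+\lF_X^{\,\fl{nt}})/2$. By (\ref{iid}), $L_n\circ A_n\to H_t$ and $L_n\circ A_{\fl{nt}}\to H_1$. Theorem \ref{classical}(a) gives $A_n^{-1}\circ A_{\fl{nt}}\to g_t$, where $g_t$ is the affine map with $H_t\circ g_t=H_1$. Consequently
\begin{equation}\label{gt}
A_n^{-1}(X^*_{\fl{nt}})\to g_t(Z)\quad\text{in law}.
\end{equation}
Taking upper and lower distribution functions, we get $\uF_Z^{\,t}\circ g_t=\uF_Z$ and $\lF_Z^{\,t}\circ g_t=\lF_Z$.

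If one of $\uF_Z,\lF_Z$ is nondegenerate, we put it in one of the standard forms of Theorem \ref{classical}(b). Then $(g_t)$ is the group I, II or III. If both are degenerate, they are concentrated at two different points. Each $g_t$ fixes both points, so the group is IV. Moreover, (\ref{gt}) with $t=k$ gives
\begin{equation}\label{stable}
\E[\varphi(Z_k^*)]=\lim_nT_{Y_n}^k\varphi(-\infty)=\lim_n\E[\varphi(A_n^{-1}(X^*_{nk}))]=\E[\varphi(g_k(Z))].
\end{equation}

Now define
\[
\cG=\{G\in\cD:\ R_tG\in\cP_Z\text{ for every }t>0\}.
\]
This is a compact subset of $\cP_Z$ with $R_t\cG=\cG$. We show that it is nonempty and generates $\F_Z$.

Along a subsequence, the sets $\{F^n\circ A_n:F\in\cP_X\}$ converge to some $\cG'$. Proposition \ref{array} gives $\F_Z=\F_{\cG'}$. Let $G\in\cG'$, say $G=\lim F_n^n\circ A_n$ along this subsequence, with $F_n\in\cP_X$. Then
\[
R_tG=\lim F_n^{\fl{nt}}\circ A_{\fl{nt}} .
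\]
By (\ref{sub}), the law on the right belongs to $\cP_{Y_{\fl{nt}}}$, so its limit belongs to $\cP_Z$. Thus $\cG'\subset\cG$ and $\F_Z\le\F_{\cG}$.

Conversely, if $G\in\cG$, then $G^{1/k}$ is the image under $g_{1/k}$ of $R_{1/k}G\in\cP_Z$. Hence $S^{\cG}_{1/k}\le T_{g_{1/k}(Z)}$, and by (\ref{stable}),
\[
(S^{\cG}_{1/k})^k\varphi(-\infty)\le\E[\varphi(g_{1/k}(Z_k^*))]=\E[\varphi(Z)].
\]
Taking the supremum over $k$ gives $\F_{\cG}\le\F_Z$.
\end{proof}

The nondegenerate maximal distributions are of type IV, and Remark \ref{notmax} will show that they do not exhaust this type. They are distinguished by the presence of both extremes in (\ref{JP}). For a different characterization, by mutual independence, see Hu and Li \cite{HL}.

\begin{proposition}\label{converse}
A random variable $Z$ is both max-stable and min-stable if and only if it has a maximal distribution $M_K$. Thus the distributions $M_K$ are the only ones that are limits both of normalized maxima and of normalized minima, even from different populations.
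\end{proposition}

\begin{proof}
For $Z\eqd M_K$, independence gives
\[
\E[\varphi(Z_n^*)]=\max_{x\in K^n}\varphi(x_1\vee\dots\vee x_n)=\max_K\varphi ,
\]
and likewise for the minimum. This is the argument of \cite{JP}.

For the converse we may assume that $Z$ is nondegenerate. Reflection exchanges the upper and lower distribution functions. So by (\ref{iid}), each of $\uF_Z$ and $\lF_Z$ is both max-stable and min-stable in the classical sense. Comparing tails, no law listed in Theorem \ref{classical}(b) has a reflection of a listed type. Hence $\uF_Z$ and $\lF_Z$ are degenerate, and both $Z$ and $-Z$ are of type IV. In particular $T_Z^2=T_Z$. Write $\uF_Z=\one_{[a,\infty]}$. Then all laws in $\cP_Z$ are carried by $[a,\infty)$, and $\delta_a\in\cP_Z$.

Let $F\in\cP_Z$ and $F(x)<1$. We claim that $F$ conditioned on $(x,\infty)$ belongs to $\cP_Z$. This is trivial for $x<a$, so let $x\ge a$. For $\varphi\in C$ put $u=T_Z\varphi$. Then $T_Zu=u$, and $u\ge\varphi$ on $[a,\infty]$. Let $c$ be the minimum of $u$ on $[-\infty,x]$, attained at $x'$. We have
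\[
c=T_Zu(x')\ge cF(x)+\int_{(x,\infty)}\varphi\,dF .
\]
Hence $\E[\varphi(Z)]=u(-\infty)\ge c\ge(1-F(x))^{-1}\int_{(x,\infty)}\varphi\,dF$, which proves the claim.

The same argument for $-Z$ allows conditioning on a left half-line. So for every $z$ in the support of $F$, the law $F$ conditioned on $(z-\varepsilon,z+\varepsilon)$ belongs to $\cP_Z$. Letting $\varepsilon\downarrow0$ gives $\delta_z\in\cP_Z$. Therefore the compact set $K=\{z:\delta_z\in\cP_Z\}$ carries every law in $\cP_Z$, and $Z\eqd M_K$. The last assertion follows from Theorem \ref{main}.
\end{proof}

\section{General populations}

Fix a population $X$ and affine maps $A_n$, and put
\[
Y_n=A_n^{-1}(X_n^*),\qquad\cG_n=\{F^n\circ A_n:F\in\cP_X\}.
\]
Proposition \ref{array} and compactness give a criterion that covers every limit law:
\begin{equation}\label{crit}
Y_n\to Z\text{ in law}\iff\F_{\cG'}=\F_Z\text{ for every limit point }\cG'\text{ of }(\cG_n).
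\end{equation}
We give explicit tail conditions in two cases: when $\lF_Z$ is nondegenerate, and when $Z$ is maximally distributed on an interval. For the remaining laws of types III and IV our criterion is (\ref{crit}).

The first case includes all nondegenerate laws of types I and II. Indeed, flow I has no degenerate proper fixed point. The proper fixed points of flow II are $\exp(-cx^{-\alpha})$ on $x>0$, with $c\ge0$, and $c=0$ for $\lF_Z$ forces $\cP_Z=\{\delta_0\}$.

Put $\ell=0$ for type II, and $\ell=-\infty$ for types I and III. Let $C_\ell$ consist of the functions in $C$ that vanish on $[-\infty,z]$ for some $z>\ell$. If $G>0$ on $(\ell,\infty]$, define the measure $\nu_G$ there by $\nu_G((x,\infty])=-\log G(x)$, and put
\[
I_{\cG}[\psi]=\sup_{G\in\cG}\int\psi\,d\nu_G,\qquad\psi\in C_\ell .
\]

\begin{theorem}\label{attr}
Let $\F_Z=\F_{\cG}$, where $\cG$ is an invariant set of type I, II or III and $\lF_Z$ is nondegenerate. Then $\F_Z$ and $I_{\cG}$ determine each other. Moreover, $Y_n\to Z$ in law if and only if
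\begin{equation}\label{tail}
\begin{aligned}
n\,\E[\psi(A_n^{-1}(X))]&\to I_{\cG}[\psi]&&\text{for all }\psi\in C_\ell,\\
\uF_X(A_n(z))^n&\to0&&\text{for all }z<\ell .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Call a compact set $\cG'\subset\cD$ \emph{admissible} if $\inf_{\cG'}G(z)>0$ for $z>\ell$ and $\sup_{\cG'}G(z)=0$ for $z<\ell$. The set $\cG$ is admissible, by the form of the fixed points $\lF_Z$ and $\uF_Z$.

Let $\cG'$ be admissible, $z>\ell$ and $\lambda=-\log\inf_{\cG'}G(z)$. Consider the functions $\varphi\in C$ that are constant on $[-\infty,z]$. This class is preserved by $S_t^{\cG'}$. On it, the operator
\[
B\varphi(x)=I_{\cG'}[\varphi(x\vee\cdot)-\varphi(x)]
\]
is $2\lambda$-Lipschitz. As in the proof of (\ref{b}), $t\,d\nu_G-dG^t$ is a positive measure on $(z,\infty]$ of mass at most $(t\lambda)^2/2$. Hence
\begin{equation}\label{gen}
\|S_t^{\cG'}\varphi-\varphi\|\le2t\lambda\|\varphi\|,\qquad
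\|S_t^{\cG'}\varphi-\varphi-tB\varphi\|\le(t\lambda)^2\|\varphi\| .
\end{equation}
Summing over $k$ steps of length $t/k$ gives $\|U_t^{\cG'}\varphi-\varphi-tB\varphi\|\le5(t\lambda)^2\|\varphi\|$. In particular,
\begin{equation}\label{der}
I_{\cG'}[\psi]=\lim_{t\downarrow0}t^{-1}U_t^{\cG'}\psi(-\infty),\qquad\psi\in C_\ell .
\end{equation}

If $I_{\cG'}=I_{\cG}$, then (\ref{gen}) and telescoping give $\|(S_{1/k}^{\cG'})^k\varphi-(S_{1/k}^{\cG})^k\varphi\|=O(1/k)$. As $z\downarrow\ell$, the functions considered become dense among those constant on $[-\infty,\ell]$. By admissibility, replacing any $\varphi\in C$ by $\varphi(\ell\vee\cdot)$ changes neither $\F_{\cG'}[\varphi]$ nor $\F_{\cG}[\varphi]$. Thus
\begin{equation}\label{det}
I_{\cG'}=I_{\cG}\ \Longrightarrow\ \F_{\cG'}=\F_{\cG}.
\end{equation}
The first assertion follows from (\ref{scale}), (\ref{der}) and (\ref{det}).

Suppose now that either $Y_n\to Z$ or (\ref{tail}) holds. In both cases $n(1-\lF_X(A_n(z)))$ is bounded for each $z>\ell$, and $\uF_X(A_n(z))^n\to0$ for $z<\ell$. So every limit point $\cG'$ of $(\cG_n)$ is admissible. On $(z,\infty]$, with $z>\ell$, the measures $n\,d(F\circ A_n)$ and $\nu_{F^n\circ A_n}=n\,d\log(F\circ A_n)$ agree up to a factor $1+O(1/n)$, uniformly in $F\in\cP_X$. Also, if $\psi$ vanishes on a neighbourhood of $[-\infty,z]$ and $c>0$, then $G\mapsto\int\psi\,d\nu_G$ is continuous on the compact set $\{G:G(z)\ge c\}$. Hence, along the subsequence defining $\cG'$,
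\begin{equation}\label{subseq}
n\,\E[\psi(A_n^{-1}(X))]\to I_{\cG'}[\psi],\qquad\psi\in C_\ell .
\end{equation}

If (\ref{tail}) holds, then (\ref{subseq}), (\ref{det}) and (\ref{crit}) give $Y_n\to Z$. If $Y_n\to Z$, then Proposition \ref{array}, (\ref{gt}) and (\ref{scale}) give
\[
U_t^{\cG'}\psi(-\infty)=\E[\psi(g_t(Z))]=U_t^{\cG}\psi(-\infty),\qquad t>0 .
\]
By (\ref{der}), $I_{\cG'}=I_{\cG}$ for every limit point, and (\ref{subseq}) gives (\ref{tail}).
\end{proof}

\begin{remark}
Sets of fixed points would not suffice in Theorem \ref{main}. Let $F_\theta$ be the law of a standard exponential variable rounded up to the grid $\theta+\mathbb Z$. Suppose that the offset is uncertain, so that $\E[\varphi(X)]=\sup_\theta\int\varphi\,dF_\theta$. Each $F_\theta$ has a geometric tail and lies in no classical domain of attraction \cite[Section 1.7]{LLR}. However, with $\fl x_\theta=\theta+\fl{x-\theta}$,
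\[
n\big(1-F_\theta(x+\log n)\big)=\exp(-\fl x_{\theta-\log n}),\qquad x\ge1-\log n .
\]
By Theorem \ref{attr}, $X_n^*-\log n$ converges in law. The limit is generated by the periodic orbit $\cG=\{\exp(-e^{-\fl x_\theta}):0\le\theta\le1\}$ of flow I. For every nonnegative bump $\psi$ with $\psi(0)=1$ we have $I_{\cG}[\psi]\ge e-1$. For a compact set of Gumbel fixed points, this functional tends to $0$ as a bump of height $1$ narrows. So no such set generates the limit.
\end{remark}

Next we determine when the maximum is asymptotically maximally distributed. We state the result for arrays. It then covers normalized maxima, and also maxima of a growing number of averages over consecutive groups of equal size.

\begin{theorem}\label{maxdom}
For each $n$, let $X_{n,1},\dots,X_{n,n}$ be i.i.d.\ with set of laws $\cP_n$ and envelopes $\uF_n,\lF_n$. Let $\lmu<\bmu$. Then $\max_iX_{n,i}$ converges in law to $M_{[\lmu,\bmu]}$ if and only if the following two conditions hold.

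\textup{(a)} $n(1-\uF_n(x))\to\infty$ for $x<\lmu$, and $n(1-\lF_n(y))\to0$ for $y>\bmu$.

\textup{(b)} Whenever $\lmu<x<y<\bmu$, there are $F_n\in\cP_n$ such that
\[
n(1-F_n(x))\to\infty\quad\text{and}\quad n(1-F_n(y))\to0 .
\]
\end{theorem}

\begin{proof}
By (\ref{iid}), condition (a) is necessary, and it implies
\[
\limsup_n\E[\varphi(\max_iX_{n,i})]\le\max_{[\lmu,\bmu]}\varphi .
\]
Under (b), the laws $F_n^n$ concentrate on $(x,y]$. By (\ref{sub}), the lower limit is then at least $\min_{[x,y]}\varphi$. Since $x$ and $y$ are arbitrary, (a) and (b) are sufficient.

Suppose that convergence holds but (b) fails for some $x<y$. Write $p(F)=n(1-F(x))$ and $q(F)=n(1-F(y))$, so that $q\le p$. There are a constant $c\ge1$ and a subsequence along which no $F\in\cP_n$ has both $p(F)\ge c$ and $q(F)\le1/c$. Since $\uF_n(x)^n\to1$, there are $F_{0,n}\in\cP_n$ with $p(F_{0,n})\to0$.

If $p(F)\ge c$, mix $F$ and $F_{0,n}$ with weight $c/p(F)$ on $F$. The mixture has $p\ge c$, so
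\[
c\,q(F)/p(F)+q(F_{0,n})>1/c .
\]
With $\gamma=1/(2c^2)$, it follows that for large $n$ in the subsequence,
\begin{equation}\label{over}
q(F)\ge\gamma\,(p(F)-c)^+,\qquad F\in\cP_n .
\end{equation}

Let $\chi=\one_{(x,y]}$ and $T=S_1^{\cP_n}$. The function $T^i\chi$ is at most $1$, vanishes on $(y,\infty]$, and has a constant value $1-f_i$ on $[-\infty,x]$. Thus $f_0=1$ and
\[
f_{i+1}\ge\inf_{F\in\cP_n}\big\{f_i\,(1-p(F)/n)+q(F)/n\big\}.
\]
Put $e_i=\gamma(1-c/n)^i$. By (\ref{over}), $q\ge e_i(p-c)$, so induction gives $f_i\ge e_i$. Take $\varphi\in C$ with $0\le\varphi\le\chi$ and $\max\varphi=1$. Along the subsequence,
\[
\limsup_n\E[\varphi(\max_iX_{n,i})]\le1-\gamma e^{-c}<1 .
\]
This contradicts convergence to $M_{[\lmu,\bmu]}$.
\end{proof}

\begin{remark}
Let $X$ be $G$-normal with variance interval $[\underline\sigma^2,\overline\sigma^2]$, where $0<\underline\sigma<\overline\sigma$. By \cite[formula (4.8)]{PYY} and symmetry, for $x>0$,
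\[
1-\uF_X(x)=\frac{2\underline\sigma}{\underline\sigma+\overline\sigma}\,\Phi(-x/\underline\sigma),\qquad
1-\lF_X(x)=\frac{2\overline\sigma}{\underline\sigma+\overline\sigma}\,\Phi(-x/\overline\sigma),
\]
where $\Phi$ is the standard normal distribution function. These formulas give (a) for $X_{n,i}=X_i/\sqrt{2\log n}$. The law $N(0,\sigma^2)\in\cP_X$, with $x<\sigma<y$, gives (b). Therefore
\[
X_n^*/\sqrt{2\log n}\to M_{[\underline\sigma,\overline\sigma]}\quad\text{in law}.
\]
Any amount of variance uncertainty moves the normal distribution from the Gumbel type to type IV.
\end{remark}

Finally, for every bounded population the maximum has a limit law without normalization. The limit is the value of an optimal stopping problem for the record.

\begin{proposition}\label{bounded}
Suppose that all laws in $\cP_X$ are carried by one bounded interval, and let $a=\min\{x:\uF_X(x)=1\}$. Then $X_n^*$ converges in law to a variable $Z$ that is degenerate or of type IV. For $\varphi\in C$ we have $\E[\varphi(Z)]=u(a)$, where $u$ is the least continuous function on $[a,\infty]$ with $u\ge\varphi$ and $T_Xu\le u$. Every law of type IV arises in this way.
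\end{proposition}

\begin{proof}
Some $F\in\cP_X$ has $F(a)=1$, so $T_X\varphi\ge\varphi$ on $[a,\infty]$. On this interval the equicontinuous sequence $T_X^n\varphi$ increases to a fixed point $u$ of $T_X$. By monotonicity, $u$ is the least function with the stated properties. For $x<a$, (\ref{half}) gives
\[
|T_X^n\varphi(-\infty)-T_X^n\varphi(x)|\le2\|\varphi\|\,\uF_X(x)^n\to0 .
\]
Letting $x\uparrow a$ and using equicontinuity, we get $\E[\varphi(X_n^*)]\to u(a)$. Since no normalization is used, the group found in the proof of Theorem \ref{main} is trivial. Conversely, a law of type IV is bounded, because both its envelopes are degenerate, and it is the limit of its own sample maxima.
\end{proof}

\begin{remark}\label{notmax}
Let $\cP_X$ consist of the mixtures of $\delta_0$ and the uniform law on $[0,1]$, and let $Z$ be the limit in Proposition \ref{bounded}. Since $u(0)\ge T_X\varphi(0)$, the uniform law belongs to $\cP_Z$. So the only maximal distribution that $Z$ could have is $M_{[0,1]}$. But for $0<x<y<1$, every $F\in\cP_X$ satisfies
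\[
1-F(y)=\frac{1-y}{1-x}\,(1-F(x)),
\]
and condition (b) of Theorem \ref{maxdom} fails. Thus $Z_n^*\eqd Z$ for all $n$, although $Z$ is not maximally distributed.
\end{remark}

\end{document}
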